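\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\Real{{\mathbb{R}}}
\def\HH{{\mathcal{H}}}
\def\hsphere{{\mathcal{S}}}
\def\GG{{\mathcal{G}}}
\def\ud{{\,\mathrm{d}}}
\def\tr{{\rm tr}}
\def\vspan{{\rm span}}
\newcommand\norm[1]{\lVert #1 \rVert}
\newcommand\inner[1]{\langle #1 \rangle}

\begin{document}

\title{On the existence of centres of mass on deformed Hilbert spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the unit sphere of an infinite-dimensional separable Hilbert space, some distributions have no Fr\'echet mean. We show that an arbitrarily small change of the Riemannian metric removes this defect for all distributions at once. For an open dense set of Hilbert ellipsoids, every distribution has a non-empty compact set of $L^p$ centres of mass, $0<p\le 2$, and the sample centres approach this set almost surely. The same holds on an open dense subset of the $C^2$ closure of a larger class of metrics, which we call cylindrical. For nearly round ellipsoids and $p=2$ we locate the transition. It is governed by a trace, the total relative shortening of the squared semi-axes below the essential spectrum. Up to a margin that vanishes as the ellipsoid becomes round, every distribution has a Fr\'echet mean if this trace exceeds $8/\pi^2$, and some distribution has none if it is smaller.
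\end{abstract}

\section{Introduction}

\subsection{Centres of mass}

To average data in a metric space, one minimises an expected loss of the distance \citep{Frechet1948}. Two questions precede any inference: whether the minimum is attained, and whether the minimisers for a sample approach those for the population. The following property settles both, as we check in Proposition~\ref{prop:slln}.

\begin{definition}
Let $(M,d)$ be a bounded, complete and separable metric space, and let $\phi:[0,\infty)\to\Real$ be continuous. The $\phi$-centres of mass of a Borel probability measure $\nu$ on $M$ are the minimisers of
\[
  F_\phi(m)=\int_M \phi\{d(m,x)\}\ud\nu(x),\qquad m\in M,
\]
and their set is denoted by $\mu_\phi(\nu)$. We say that $M$ is \emph{well posed} for $\phi$ if, for every $\nu$, every minimising sequence of $F_\phi$ has a convergent subsequence.
\end{definition}

The choice $\phi(t)=t^p$ gives the $L^p$ centres of mass \citep{Afsari2011}, and $p=2$ gives the Fr\'echet means. We call $\phi$ \emph{admissible} if it is continuous and strictly increasing and $t\mapsto\phi(t^{1/2})$ is concave. This covers $0<p\le2$ and Huber's loss.

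Compact spaces are well posed, so in finite dimensions existence and consistency do not depend on which Riemannian metric is put on a sphere \citep{Bhattacharya2003,Schotz2022}.

\subsection{The round Hilbert sphere}

Let $\HH$ be a real, separable, infinite-dimensional Hilbert space, with unit sphere $\hsphere$ and great-arc distance $d_\hsphere$. Square-root densities and square-root velocity functions take values in $\hsphere$ \citep{Srivastava2016}. Fr\'echet means exist if the support of $\nu$ lies in a cap of radius less than $\pi/2$ \citep{Yokota2017}. \citet{Dai2022} proves existence and strong consistency for supports of diameter at most $\pi/2$.

The work closest to ours is \citet{Tavakoli2026}. It shows that a centre of mass exists whenever the closed span of the support is a proper subspace of $\HH$. It also shows that some such condition is needed. If $\{e_k\}$ is an orthonormal basis and the $w_k>0$ sum to one, then
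\begin{equation}\label{eq:nu}
  \nu=\tfrac12\sum_k w_k(\delta_{e_k}+\delta_{-e_k})
\end{equation}
has no $L^p$ centre of mass for $p>1$. Consistency without support restrictions is left open there.

\subsection{Other infinite-dimensional spaces}

Fr\'echet means always exist in complete spaces of non-positive curvature, given a second moment \citep{Sturm2003}. More generally, \citet{Jaffe2026} proves existence and a strong law in spaces that admit a suitable weak convergence. His axioms imply that every bounded sequence has a subsequence $m_j$ and a point $m$ such that $d(m,x)\le\liminf_j d(m_j,x)$ for all $x$. This fails for every metric on $\hsphere$ that is close to the round one, as is seen by taking $m_j$ orthonormal and $x=-m$. Without compactness, the general results control the accumulation points of sample centres but do not provide any \citep{Ziezold1977,Evans2024}.

Deforming the sphere is known to create further problems. On the Hilbert ellipsoid of \citet{Grossman1965}, two poles are not joined by any shortest path; see also \citet{Atkin1975} and \citet{Ekeland1978}. One might therefore expect that distributions without a mean occur on every nearly round Hilbert sphere.

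We prove that the typical behaviour is the opposite. Well-posed metrics fill an open set that accumulates at the round metric, and they are generic in a large class that includes all ellipsoids. We then determine how much deformation is needed near the round sphere. The relevant quantity is a trace, so the deformation can be made as small as desired by spreading it over many directions.

We use the relaxation to the unit ball and the measures \eqref{eq:nu} from \citet{Tavakoli2026}. Comparison with a problem at infinity is the principle of \citet{Lions1984}, and summing second variations over projected constant vector fields is the device of \citet{Lawson1973}. The proofs are collected in the appendix.

\section{Main results}

Let $B$ be the closed unit ball of $\HH$. Let $\GG$ be the set of $C^2$ maps $G$ from $B$ to the bounded self-adjoint operators on $\HH$ that are bounded below by a positive multiple of the identity $I$ and satisfy
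\[
  \norm{G}_{C^2}=\max_{0\le j\le2}\ \sup_{x\in B}\norm{D^jG(x)}<\infty .
\]
We give $\GG$ the topology of this norm. Each $G\in\GG$ defines the Riemannian metric $\inner{v,G(x)v}$ on $\hsphere$. Its distance is given by
\[
  d_G^2(m,x)=\inf_\gamma E_G(\gamma),\qquad E_G(\gamma)=\int_0^1\inner{\gamma',G(\gamma)\gamma'}\ud t,
\]
where $\gamma$ ranges over the $H^1$ paths in $\hsphere$ from $m$ to $x$. This distance is bi-Lipschitz equivalent to $d_\hsphere=d_I$. We call $G$ well posed if $(\hsphere,d_G)$ is. A constant $G$ is called an \emph{ellipsoid}, because $(\hsphere,d_G)$ is then isometric to the hypersurface $G^{1/2}\hsphere$ with its intrinsic distance.

\begin{definition}
A map $G\in\GG$ is \emph{cylindrical} if there is an orthogonal projection $\Pi$ of finite rank such that
\[
  G(x)=G_1(x)\oplus c(x)G_0\quad\text{on }\HH=\Pi\HH\oplus\ker\Pi,
\]
where $G_1$ and the scalar $c>0$ depend only on $\Pi x$, and $G_0$ is a fixed operator whose essential spectrum has minimum $1$. The spectrum of $G_0$ below $1$ then consists of eigenvalues $g_1\le g_2\le\cdots$, with orthonormal eigenvectors $e_1,e_2,\ldots$. For the given representation we set
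\[
  \tau(G)=\sum_k(1-g_k)\in[0,\infty].
\]
\end{definition}

Ellipsoids are cylindrical, and for them we take $\Pi=0$. Any conformal change of the round metric by a positive $C^2$ function of finitely many coordinates is also cylindrical. The round sphere has $\tau=0$.

Our first result says that a large trace forces well-posedness, and that this survives arbitrary small perturbations, cylindrical or not.

\begin{theorem}\label{thm:stable}
For every $\kappa\ge1$ there is a constant $C(\kappa)<\infty$ with the following property. Let $G$ be cylindrical, with $G\ge\kappa^{-1}I$, $\norm{G}_{C^2}\le\kappa$ and $\tau(G)>C(\kappa)$. Then there is $\eta>0$ such that every $\tilde G\in\GG$ with $\norm{\tilde G-G}_{C^2}\le\eta$ is well posed for every admissible $\phi$.
\end{theorem}

In particular, every cylindrical $G$ with $\tau(G)=\infty$ is well posed for these losses. Since a trace can be made large by a perturbation of small norm, we obtain genericity.

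\begin{corollary}\label{cor:generic}
The maps that are well posed for every admissible $\phi$ contain an open dense subset of the ellipsoids, and an open dense subset of the closure in $\GG$ of the cylindrical maps. They also contain an open subset of $\GG$ whose closure contains the round metric.
\end{corollary}

The idea of the proof is as follows. Suppose that $m_j\in\hsphere$ converges weakly to $u$ with $\norm{u}<1$. There may be no single point that is as close as the $m_j$ to every $x$. We construct instead $2N$ points $m_{k,s}$, depending only on $u$, that are strictly closer on average:
\begin{equation}\label{eq:key}
  \frac1{2N}\sum_{k=1}^N\sum_{s=\pm1}d_{\tilde G}^2(m_{k,s},x)\le\liminf_{j\to\infty}d_{\tilde G}^2(m_j,x)-c_0(1-\norm{u}^2)
  \qquad(x\in\hsphere),
\end{equation}
with $c_0>0$. The point $m_{k,s}$ puts the lost norm along $se_k$. This gains an amount proportional to $1-g_k$. It also has a cost, because $e_k$ need not be orthogonal to the path to $x$, but Bessel's inequality bounds the total cost independently of $N$.

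The second theorem finds the exact balance between gain and cost near the round sphere. Multiplying $G$ by a constant does not change the Fr\'echet means, so its normalisation is no restriction.

\begin{theorem}\label{thm:sharp}
For every $\delta>0$ there is $\varepsilon>0$ such that the following holds for every ellipsoid $G$ whose essential spectrum has minimum $1$.
\begin{enumerate}
\item[(i)] If $(1-\varepsilon)I\le G\le(1+\varepsilon)I$ and $\tau(G)\ge 8/\pi^2+\delta$, then $G$ is well posed for $\phi(t)=t^2$. In particular, every distribution has a Fr\'echet mean.
\item[(ii)] If $G\ge(1-\varepsilon)I$ and $\tau(G)\le 8/\pi^2-\delta$, then some discrete distribution has no Fr\'echet mean.
\end{enumerate}
\end{theorem}

Since $G\ge\{1-\tau(G)\}I$, part (ii) gives an absolute constant $\tau_0>0$ such that every ellipsoid with $\tau(G)\le\tau_0$, however far from round, carries a distribution without a mean. The two theorems together show that, for all ellipsoids, a small trace implies failure and a trace that is large in terms of $\kappa$ implies existence.

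The constant $8/\pi^2$ has a simple heuristic explanation. For the measure \eqref{eq:nu}, tilting an escaping point by a small angle $s$ towards $e_k$ changes the Fr\'echet function by about
\[
  s^2\Bigl\{w_k-\frac{\pi^2}{8}(1-g_k)\Bigr\}.
\]
The weights sum to one, so they can make all these terms positive only if $\pi^2\tau/8<1$. Part (i) shows that no other distribution does appreciably better.

\section{Statistical implications}

Well-posedness gives a strong law with no condition on the distribution.

\begin{proposition}\label{prop:slln}
Let $G\in\GG$ be well posed for a continuous $\phi$. Then $\mu_\phi(\nu)$ is non-empty and compact for every $\nu$. If $\nu_n\to\nu$ weakly, then
\[
  \sup_{m\in\mu_\phi(\nu_n)}d_G\{m,\mu_\phi(\nu)\}\longrightarrow0 .
\]
This holds almost surely when $\nu_n$ is the empirical measure of $n$ independent observations from $\nu$.
\end{proposition}

Thus, when the population centre is unique, sample centres converge to it in norm.

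The simplest deformation is $G=I-\alpha P$, where $0<\alpha<1$ and $P$ is an orthogonal projection of rank $N$, for instance onto the first $N$ Fourier modes. Here $\tau(G)=N\alpha$ and
\[
  (1-\alpha)d_\hsphere^2\le d_G^2\le d_\hsphere^2 .
\]
Take $\alpha=1/N$ with $N$ large. Since $8/\pi^2\approx0.811$, Theorem~\ref{thm:sharp} shows that every distribution has Fr\'echet means for $d_G$, and Proposition~\ref{prop:slln} shows that they are consistently estimated. These means minimise the original Fr\'echet function up to a factor $N/(N-1)$. With $\alpha=0.8/N$ and $N$ large, some distribution still has no mean. The sectional curvatures of both ellipsoids are $1+O(1/N)$, so no amount of pinching decides which behaviour occurs.

The finite-dimensional reduction of \citet[Theorem~2]{Tavakoli2026} has a counterpart for this deformation.

\begin{proposition}\label{prop:sample}
Suppose that $G=I-\alpha P$ is well posed for $\phi$, and let $U=P\HH+\vspan(x_1,\ldots,x_n)$. Then every sample $\phi$-centre of mass of $x_1,\ldots,x_n\in\hsphere$ lies in $U\cap\hsphere$, a sphere of dimension at most $n+N-1$. Distances between points of $U\cap\hsphere$ can be computed within $(U\oplus\Real e)\cap\hsphere$, for any unit vector $e\perp U$.
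\end{proposition}

\section{Discussion}

The results have a geometric consequence. A Fr\'echet mean of two points in a length space is a midpoint, and a complete space with midpoints is geodesic. Hence any two points are joined by a shortest path for all the metrics in Theorem~\ref{thm:stable}, including an open set of metrics that accumulates at the round one.

Several questions remain. We have not treated $p>2$, uniqueness or limit distributions, and we have not computed $C(\kappa)$ or $\varepsilon$. We do not know an exact criterion for ellipsoids far from round, nor whether well-posed metrics are dense in all of $\GG$.

\appendix

\section*{Appendix: Proofs of the main results}

Write $W=H^1([0,1],\HH)$, with $\norm{\gamma}_W^2=\int(\norm{\gamma}^2+\norm{\gamma'}^2)$, and use the same notation for scalar functions. Integrals without limits are over $t\in[0,1]$. This norm controls the supremum norm, and $\norm{f\gamma}_W\le C\norm{f}_W\norm{\gamma}_W$ for scalar $f$. If $\gamma(1)=0$, then
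\begin{equation}\label{eq:poincare}
  \sup_t\norm{\gamma(t)}^2\le\int\norm{\gamma'}^2,\qquad\norm{\gamma}_W^2\le2\int\norm{\gamma'}^2 .
\end{equation}
The energy $E_G$ is defined on all $B$-valued paths in $W$. For a vector or path $y$ we write $y_k=\inner{y,e_k}$.

\begin{lemma}\label{lem:loss}
Let $G$ be cylindrical, and let $\gamma_j$ be paths in $\hsphere$ converging weakly in $W$ to $y$. Then $y$ takes values in $B$, and $z=(1-\norm{y}^2)^{1/2}$ belongs to $H^1$. With $D_j=\gamma_j-y$ and $\Lambda_j=\int\inner{D_j',G(y)D_j'}$,
\[
  E_G(\gamma_j)=E_G(y)+\Lambda_j+o(1),\qquad\liminf_j\Lambda_j\ge\int c(y)z'^2 .
\]
\end{lemma}

\begin{proof}
For each $t$ we have $\gamma_j(t)\rightharpoonup y(t)$, so $\norm{y(t)}\le1$ and $\norm{D_j(t)}\to z(t)$. Since $\Pi$ has finite rank, $\Pi\gamma_j\to\Pi y$ uniformly, and hence $G(\gamma_j)\to G(y)$ uniformly in operator norm. Expanding the quadratic form gives the first formula.

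Fix $\sigma\in(0,1)$, and let $Q$ project onto the spectral subspace of $G_0$ for $[1-\sigma,\infty)$. This subspace has finite codimension in $\HH$, so $a_j=\norm{QD_j}\to z$ pointwise. As $|a_j'|\le\norm{QD_j'}$, the sequence $a_j$ is bounded in $H^1$. Therefore $z\in H^1$ and $a_j\rightharpoonup z$ in $H^1$. Finally, $\Lambda_j\ge(1-\sigma)\int c(y)a_j'^2$. Use weak lower semicontinuity and let $\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Constants denoted by $C$ or $C_i$, and those implied by $O(\cdot)$, depend only on $\kappa$. Since $1$ is in the spectrum of $G_0$, we have $\kappa^{-1}\le c\le\kappa$ and $\norm{c}_{C^2}\le\kappa$. Put $K=\tilde G-G$, assume $\norm{K}_{C^2}\le\eta\le1/(2\kappa)$, and write $d=d_{\tilde G}$. Then $d\le C$.

For $B$-valued paths $a,b$ with $W$-norms at most $C$, differentiating twice along the segment from $a$ to $b$ gives
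\begin{equation}\label{eq:taylor}
  |E_K(b)-E_K(a)-E_K'(a)(b-a)|\le C\eta\norm{b-a}_W^2,\qquad\norm{E_K'(a)}\le C\eta,
\end{equation}
where $E_K'(a)$ is a bounded linear functional on $W$.

Let $m_j\in\hsphere$ converge weakly to $u$, and put $\rho=(1-\norm{u}^2)^{1/2}$. For $s=\pm1$ define
\[
  m_{k,s}=\frac{u+s\rho e_k}{\norm{u+s\rho e_k}},
\]
with an arbitrary value in $\hsphere$ if the denominator vanishes. We first prove \eqref{eq:key}. Fix $x\in\hsphere$ and let $\ell(x)=\liminf_jd^2(m_j,x)$.

\emph{Step 1: a lower bound for $\ell(x)$.} Along a subsequence, which may depend on $x$, there are paths $\gamma_j$ from $m_j$ to $x$ with $E_{\tilde G}(\gamma_j)\to\ell(x)$ and $\gamma_j\rightharpoonup y$ in $W$. Use the notation of Lemma~\ref{lem:loss}, and put $Z=\int c(y)z'^2$. Then $y(0)=u$, $y(1)=x$, $z(0)=\rho$ and $z(1)=0$. Moreover
\[
  \norm{y}_W+\norm{z}_W\le C,\qquad\norm{z}_W^2\le2\kappa Z,\qquad\rho^2\le\kappa Z .
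\]
Since $D_j(1)=0$, we have $\norm{D_j}_W^2\le2\kappa\Lambda_j$. Also $E_K'(y)D_j\to0$. Lemma~\ref{lem:loss} and \eqref{eq:taylor} therefore give, when $C_1\eta\le1$,
\begin{equation}\label{eq:lower}
  \ell(x)\ge E_{\tilde G}(y)+(1-C_1\eta)Z .
\end{equation}

\emph{Step 2: competitors.} We claim that, for each $k$,
\begin{equation}\label{eq:upper}
  \tfrac12\sum_{s=\pm1}d^2(m_{k,s},x)\le E_{\tilde G}(y)+g_kZ+C_2(\norm{y_k}_W^2+\eta)Z .
\end{equation}
Put $f=zy_k$, so that $\norm{f}_W\le C\norm{z}_W\norm{y_k}_W$. If $\sup|f|>1/4$, then $\norm{y_k}_W^2Z\ge1/C$. In that case \eqref{eq:upper} follows from $d\le C$ and $E_{\tilde G}(y)\ge0$.

Suppose that $\sup|f|\le1/4$. As $\norm{y+sze_k}^2=1+2sf$, the path
\[
  \zeta_s=a_s(y+sze_k),\qquad a_s=(1+2sf)^{-1/2},
\]
lies in $\hsphere$ and joins $m_{k,s}$ to $x$. In $H^1$ we have $a_s=1-sf+O(\norm{f}_W^2)$.

For $b$ in the convex hull of $1$, $a_1$ and $a_{-1}$, the path $b\Pi y$ takes values in $B$, so we may define
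\begin{align*}
  \Phi(b)&=\int\inner{(by)',G(b\Pi y)(by)'}+g_k\int c(b\Pi y)\{(bz)'\}^2,\\
  \Psi(b)&=2g_k\int c(b\Pi y)(by_k)'(bz)' .
\end{align*}
Because $\Pi e_k=0$ and $Ge_k=cg_ke_k$, we have $E_G(\zeta_s)=\Phi(a_s)+s\Psi(a_s)$. With respect to the $H^1$ norm, the first two derivatives of $\Phi$ are bounded by $C$, and $\Psi$ is Lipschitz with constant $C\norm{y_k}_W\norm{z}_W$. The terms of $\Phi(a_s)$ that are linear in $sf$ cancel on averaging over $s$. Hence
\begin{align*}
  \tfrac12\sum_sE_G(\zeta_s)&=\Phi(1)+O(\norm{f}_W^2)+O(\norm{f}_W\norm{y_k}_W\norm{z}_W)\\
  &=E_G(y)+g_kZ+O(\norm{y_k}_W^2Z).
\end{align*}
The expansion of $a_s$ also gives
\[
  \norm{\zeta_s-y}_W\le C\norm{z}_W,\qquad\norm{\tfrac12(\zeta_1+\zeta_{-1})-y}_W\le C\norm{z}_W^2 .
\]
By \eqref{eq:taylor}, $\frac12\sum_sE_K(\zeta_s)\le E_K(y)+C\eta Z$. Adding the two estimates proves \eqref{eq:upper}.

\emph{Step 3: averaging over $k$.} By Bessel's inequality, $\sum_k\norm{y_k}_W^2\le\norm{y}_W^2\le C_3$. Define $C(\kappa)=C_2C_3$, and choose $N$ such that $\tau_N=\sum_{k\le N}(1-g_k)>C(\kappa)$. Averaging \eqref{eq:upper} and using \eqref{eq:lower}, we obtain
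\[
  \frac1{2N}\sum_{k\le N}\sum_sd^2(m_{k,s},x)\le\ell(x)-\Bigl\{\frac{\tau_N-C(\kappa)}{N}-(C_1+C_2)\eta\Bigr\}Z .
\]
Fix $\eta$ small enough that the term in braces is positive. Since $Z\ge\rho^2/\kappa$, this proves \eqref{eq:key}, with $c_0$ independent of $x$ and of the sequence.

\emph{Step 4: conclusion.} Let $m_j$ be a minimising sequence of $F_\phi$. After passing to a subsequence, $m_j\rightharpoonup u$. Suppose that $\rho>0$. Put $\psi(t)=\phi(t^{1/2})$ and $R=\sup d^2$. By \eqref{eq:key}, $c_0\rho^2\le\ell(x)\le R$. Concavity and monotonicity of $\psi$ give
\[
  \frac1{2N}\sum_{k,s}\phi\{d(m_{k,s},x)\}\le\psi\{\ell(x)-c_0\rho^2\}\le\liminf_j\phi\{d(m_j,x)\}-c_1,
\]
where $c_1=\psi(R)-\psi(R-c_0\rho^2)>0$. Integrating and applying Fatou's lemma yields $\inf F_\phi\le\inf F_\phi-c_1$, which is impossible. Hence $\norm{u}=1$, and $m_j\to u$ in norm.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
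By Theorem~\ref{thm:stable}, it suffices to approximate any cylindrical $G$ by cylindrical maps that satisfy its hypotheses and are constant if $G$ is. Choose $\kappa$ with $G\ge\kappa^{-1}I$ and $\norm{G}_{C^2}\le\kappa$. Let $\alpha>0$ be small enough that $G_0\ge4\alpha I$.

The spectral subspace of $G_0$ for $(-\infty,1+\alpha]$ is infinite-dimensional. Let $P$ project onto an $N$-dimensional subspace of it, and replace $G_0$ by $G_0-2\alpha P$. The essential spectrum is unchanged, and the min-max principle gives at least $N$ eigenvalues not exceeding $1-\alpha$. The new map is within $2\alpha\kappa$ of $G$, satisfies the two bounds with $2\kappa$ in place of $\kappa$, and has $\tau\ge N\alpha$. Take $N>C(2\kappa)/\alpha$.
\end{proof}

For Theorem~\ref{thm:sharp} we add one dimension to hold the lost norm. Let $G$ be an ellipsoid whose essential spectrum has minimum $1$. Put $\hat\HH=\HH\oplus\Real e_0$ and $\hat G=G\oplus1$, and let $\hat d$ be the corresponding distance on the unit sphere $\hat\hsphere$ of $\hat\HH$. For $\nu$ on $\hsphere$, write
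\[
  F(m)=\int_\hsphere d_G^2(m,x)\ud\nu(x),\qquad\hat F(m)=\int_\hsphere\hat d^2(m,x)\ud\nu(x).
\]

\begin{lemma}\label{lem:hat}
\begin{enumerate}
\item[(a)] We have $\inf_\hsphere F\le\inf_{\hat\hsphere}\hat F$.
\item[(b)] If a minimising sequence of $F$ converges weakly to $u$, and $\rho=(1-\norm{u}^2)^{1/2}$, then $\hat m=u+\rho e_0$ minimises $\hat F$.
\item[(c)] This $\hat m$ is joined to each $x\in\hsphere$ by an energy-minimising path in $\hat\hsphere$ whose $e_0$-coordinate is non-negative.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take unit vectors $v_j\rightharpoonup0$ in $\HH$ with $\inner{v_j,Gv_j}\to1$. Given $u+re_0\in\hat\hsphere$, let $m_j$ be the normalisation of $u+rv_j$. Let $y+ze_0$ be a path from $u+re_0$ to $x\in\hsphere$. By dominated convergence, $\inner{y,v_j}\to0$ and $\inner{Gy,v_j}\to0$ in $H^1$. The normalisations of $y+zv_j$ thus join $m_j$ to $x$ for large $j$, and their energies tend to $E_{\hat G}(y+ze_0)$. Hence $\limsup_jd_G(m_j,x)\le\hat d(u+re_0,x)$ for every $x$, and the reverse Fatou lemma applies.

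(b) Let $m_j$ be the sequence. Apply Lemma~\ref{lem:loss} to almost minimising paths from $m_j$ to $x$. The resulting path $y+ze_0$ shows that $\hat d(\hat m,x)\le\liminf_jd_G(m_j,x)$. Fatou's lemma and (a) give the claim.

(c) Apply Lemma~\ref{lem:loss} in $\hat\HH$ to a minimising sequence of paths from $\hat m$ to $x$. Let $y+z_1e_0$ be the weak limit and $z_2$ the lost norm, which vanishes at both ends. With $z=(z_1^2+z_2^2)^{1/2}$ we have $z'^2\le z_1'^2+z_2'^2$, so $y+ze_0$ is a minimiser.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
It suffices to show that $\rho=0$ in Lemma~\ref{lem:hat}(b). Suppose that $\rho>0$. Choose $N$ such that $\tau_N=\sum_{k\le N}(1-g_k)\ge8/\pi^2+\delta/2$, and let $P$ project onto $\vspan(e_1,\ldots,e_N)$. In Steps 1--3, the constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero with $\varepsilon$ uniformly in everything else, including $N$.

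\emph{Step 1: the geodesic to $x$.} Fix $x\in\hsphere$, and let $\gamma=y+ze_0$ be given by Lemma~\ref{lem:hat}(c). It is a geodesic of the ellipsoid, so it is smooth, $\inner{\gamma',\hat G\gamma'}$ is constant, and
\begin{equation}\label{eq:geodesic}
  \hat G\gamma''=-\omega\gamma,\qquad\omega=\norm{\gamma'}^2/\inner{\gamma,\hat G^{-1}\gamma}.
\end{equation}
Put $\theta=\norm{\gamma'(0)}>0$, $T=\gamma'/\theta$ and $v=T(0)$. Then $\theta\le\pi+O(\varepsilon)\le4$ and $\omega=\theta^2\{1+O(\varepsilon)\}$. Thus $\gamma'=\theta T$ and $T'=-\theta\gamma+O(\varepsilon)$. By Gronwall's inequality, $\gamma$ and $T$ are within $O(\varepsilon)$, in $C^1$, of
\[
  \bar\gamma=\cos(\theta t)\hat m+\sin(\theta t)v,\qquad\bar T=\bar\gamma'/\theta .
\]

The last coordinate satisfies $z''=-\omega z$, with $z(0)=\rho$ and $z(1)=0$. Put $a=-z'(0)$ and $M^2=\rho^2+a^2$. Since $z\ge0$, it is concave, and so $a\le\rho$. The equation gives $|z|+|z'|=O(M)$, the identity $\int(z'^2-\omega z^2)=\rho a$, and the estimates
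\begin{align}
  \int(z'^2-\theta^2z^2)&=\rho a+O(\varepsilon M^2),\label{eq:z1}\\
  \int(z'^2+\theta^2z^2)&=a^2+\theta^2\rho^2+O(\varepsilon M^2),\label{eq:z2}\\
  \rho\cos\theta-a\,\theta^{-1}\sin\theta&=O(\varepsilon M).\label{eq:z3}
\end{align}
Here \eqref{eq:z2} holds because $(z'^2+\theta^2z^2)'=O(\varepsilon M^2)$, and \eqref{eq:z3} expresses $z(1)=0$. From \eqref{eq:poincare} and \eqref{eq:z2}, for small $\varepsilon$,
\begin{equation}\label{eq:M}
  \rho^2\le\int z'^2,\qquad M^2=O\Bigl(\int z'^2\Bigr).
\end{equation}

\emph{Step 2: a scalar inequality.} For $0<\theta<\pi$,
\[
  \frac{\mathrm{d}}{\mathrm{d}\theta}\bigl(\theta^2+\theta^2\cot^2\theta+2\theta\cot\theta\bigr)=2\cot\theta\Bigl(1-\frac{\theta^2}{\sin^2\theta}\Bigr).
\]
The function being differentiated is therefore smallest at $\theta=\pi/2$, where it equals $\pi^2/4$. It follows that
\[
  a^2+\theta^2\rho^2+2\rho a\ge\pi^2\rho^2/4
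\]
whenever $0\le\theta\le\pi$ and the left side of \eqref{eq:z3} vanishes. The case $\theta=0$ follows by continuity, and $\theta=\pi$ forces $\rho=0$. By homogeneity in $(\rho,a)$ and compactness, the inequality holds for our geodesic up to an error $o(1)M^2$. Adding \eqref{eq:z1} and \eqref{eq:z2}, we obtain
\begin{equation}\label{eq:gain}
  \frac8{\pi^2}\int z'^2\ge\rho^2-\frac4{\pi^2}\rho a-o(1)M^2 .
\end{equation}

\emph{Step 3: test fields.} Let $q(V)=\int\{\inner{V',\hat GV'}-\omega\norm{V}^2\}$. Define operators $A=A(t)$ and fields $V_k$ by
\[
  Ae=-z\inner{e,\gamma}\gamma+\{(1-t)\rho\inner{e,v}-z\inner{e,T}\}T,\qquad V_k=ze_k+Ae_k .
\]
Each $V_k$ is orthogonal to $\gamma$ and vanishes at $t=1$. Its initial value $\xi_k=\rho(e_k-u_k\hat m)$ does not depend on $x$. We have the exact identity
\[
  q(ze_k)=\rho a-(1-g_k)\int z'^2 .
\]
The remainder $\mathcal R=\sum_{k\le N}\{q(V_k)-q(ze_k)\}$ equals
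\[
  \int\bigl\{2z'\tr(P\hat GA')-2\omega z\,\tr(PA)+\tr(PA'^*\hat GA')-\omega\,\tr(PA^*A)\bigr\}.
\]

Let $\bar A$ be defined like $A$, with $\bar\gamma,\bar T$ in place of $\gamma,T$ and with the same $z$. The operators $A$ and $A'$ are sums of a bounded number of rank-one terms. By Step 1, their trace norms are $O(M)$, and those of $A-\bar A$ and $A'-\bar A'$ are $O(\varepsilon M)$. Replacing $(A,\hat G,\omega)$ by $(\bar A,I,\theta^2)$ therefore changes $\mathcal R$ by $O(\varepsilon M^2)$, uniformly in $N$.

After this replacement the $k$th field is
\[
  ze_k^\perp+(1-t)\rho v_k\bar T,\qquad e_k^\perp=e_k-u_k\hat m-v_kv ,
\]
where $e_k^\perp$ is orthogonal to the plane of $\bar\gamma$. On this field, the form $\int(\norm{V'}^2-\theta^2\norm{V}^2)$ takes the value
\[
  (1-u_k^2-v_k^2)\int(z'^2-\theta^2z^2)+\rho^2v_k^2 .
\]
Using \eqref{eq:z1}, $a\le\rho$ and $\norm{Pv}\le1$, we find
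\begin{align*}
  \mathcal R&=-\norm{Pu}^2\rho a+\norm{Pv}^2(\rho^2-\rho a)+O(\varepsilon M^2)\\
  &\le\rho^2-(1+\norm{Pu}^2)\rho a+O(\varepsilon M^2).
\end{align*}
Combining this with \eqref{eq:gain} gives
\[
  \sum_{k\le N}q(V_k)\le-\frac\delta2\int z'^2+o(1)M^2+\Bigl(N-1-\norm{Pu}^2+\frac4{\pi^2}\Bigr)\rho a .
\]
Recall that $a=-\inner{e_0,\gamma'(0)}$. By \eqref{eq:M}, if $\varepsilon$ is small in terms of $\delta$ alone, then
\begin{equation}\label{eq:trace}
  \sum_{k\le N}q(V_k)\le-\delta\rho^2/4+\inner{b_0,\gamma'(0)}
\end{equation}
for a vector $b_0$ that does not depend on $x$.

\emph{Step 4: contradiction.} For $\xi\perp\hat m$, write $m(\xi)=(\hat m+\xi)/\norm{\hat m+\xi}$. Let $V\perp\gamma$ be a field with $V(0)=\xi$ and $V(1)=0$. The normalisation of $\gamma+sV$ joins $m(s\xi)$ to $x$, and equals $\gamma+sV-s^2\norm{V}^2\gamma/2+O(|s|^3)$ in $H^1$. Expanding its energy and integrating by parts with \eqref{eq:geodesic}, we get
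\begin{multline}\label{eq:expansion}
  \hat d^2\{m(s\xi),x\}\le\hat d^2(\hat m,x)-2s\inner{\hat G\xi,\gamma'(0)}\\
  +s^2\bigl\{q(V)+\norm{\xi}^2\inner{\hat G\hat m,\gamma'(0)}\bigr\}+O(|s|^3).
\end{multline}
The error is uniform in $x$ for fields that are uniformly bounded in $H^1$, as the $V_k$ are.

Put $b=b_0+\sum_{k\le N}\norm{\xi_k}^2\hat G\hat m$. Choose $\xi_0\perp\hat m$ such that $2\inner{\hat G\xi_0,h}=\inner{b,h}$ for all $h\perp\hat m$. This vector does not depend on $x$. Apply \eqref{eq:expansion} to each $V_k$ with parameters $\pm s$, and to $V_0=(1-t)(\xi_0-\inner{\xi_0,\gamma}\gamma)$ with parameter $s^2$. The terms linear in $\gamma'(0)$ cancel, and \eqref{eq:trace} gives, uniformly in $x$,
\[
  \hat d^2\{m(s^2\xi_0),x\}+\frac12\sum_{k\le N}\sum_\pm\hat d^2\{m(\pm s\xi_k),x\}
  \le(N+1)\hat d^2(\hat m,x)-\frac{\delta\rho^2s^2}4+O(|s|^3).
\]
Integrating with respect to $\nu$, for a small $s\ne0$, contradicts the minimality of $\hat m$.
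\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
We may assume that $\delta<8/\pi^2$. Add to the $e_k$ an orthonormal basis of $\ker(G-I)$, with $g_k=1$. Denote the resulting family by $\{e_k:k\in J\}$ and put $\alpha_k=1-g_k\in[0,\varepsilon]$. Let $m_+$ be the component of $m$ orthogonal to this family, and define
\[
  h(m)=\inner{m_+,(G-I)m_+}.
\]
Then $h(m)>0$ unless $m_+=0$. In this proof $m_k$ denotes $\inner{m,e_k}$.

\emph{The case where $J$ is empty.} Take any $x\in\hsphere$ and $\nu=(\delta_x+\delta_{-x})/2$. Given paths $\gamma_\pm$ from $m$ to $\pm x$, put $y=(\gamma_+-\gamma_-)/2$ and $w=(\gamma_++\gamma_-)/2$. Then $\norm{y}^2+\norm{w}^2=1$, the path $w$ runs from $m$ to $0$, and $y+\norm{w}e_0$ runs from $e_0$ to $x$. By the parallelogram law and Jensen's inequality,
\[
  \tfrac12\{E_G(\gamma_+)+E_G(\gamma_-)\}=E_G(y)+E_G(w)\ge\hat d^2(e_0,x)+h(m).
\]
By symmetry $\hat d^2(e_0,x)=\hat F(e_0)$. Lemma~\ref{lem:hat}(a) now gives $F(m)>\inf F$ for every $m\in\hsphere$.

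\emph{The case where $J$ is non-empty.} Put $\beta'=(8/\pi^2-\delta/2)^{-1}$, fix $\beta\in(\pi^2/8,\beta')$, and let $\sigma=1-\beta/\beta'$. As $\beta'\tau(G)<1$, there are weights $w_k>\beta'\alpha_k$, $k\in J$, that sum to one. Define $\nu$ by \eqref{eq:nu}.

Let $L_k\le\pi/2$ be the length of a quarter of the unit circle for the metric $g_k\,\mathrm{d}y^2+\mathrm{d}z^2$. By Lemma~\ref{lem:hat}(a),
\[
  \inf F\le\hat F(e_0)\le\sum_kw_kL_k^2 .
\]
We claim that, if $\varepsilon$ is small in terms of $\delta$, then for all $m\in\hsphere$ and $k\in J$,
\begin{equation}\label{eq:pair}
  \tfrac12\sum_{s=\pm1}d_G^2(m,se_k)\ge L_k^2+(1-\sigma)m_k^2-\beta\sum_{j\in J}\alpha_jm_j^2,
\end{equation}
and that $h(m)$ can be added to the right side when $m_k=0$.

Granting this, we obtain
\[
  F(m)-\sum_kw_kL_k^2\ge\sum_k\{(1-\sigma)w_k-\beta\alpha_k\}m_k^2 ,
\]
and every coefficient on the right is positive. If all the $m_k$ vanish, the left side is at least $h(m)>0$. In both cases $F(m)>\inf F$, so $\nu$ has no mean.

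To prove the claim, first suppose that $|m_k|<r$, where $r>0$ is to be chosen. Fix $s=\pm1$. Let $(y,z)$ parametrise the arc of the upper unit semicircle from $(m_k,(1-m_k^2)^{1/2})$ to $(s,0)$, with constant speed for the metric above. Its length is $L_k-sl$, where $l$ is the signed length of the arc from $(0,1)$ to the starting point, and $l^2\ge g_km_k^2$. As in \eqref{eq:geodesic},
\[
  g_ky''=-\omega y,\qquad z''=-\omega z,
\]
and $\omega\to\pi^2/4$ uniformly as $r,\varepsilon\to0$.

For $1-\varepsilon\le g\le1$, put $q_g(f)=\int(gf'^2-\omega f^2)$. The first Dirichlet eigenvalue of $[0,1]$ is $\pi^2$, so for small $r$ and $\varepsilon$ this form is coercive on $H_0^1$. Among functions with given boundary values, it is thus minimised by the solution of $gf''=-\omega f$. Let $f_g$ be the solution with $f_g(0)=1$ and $f_g(1)=0$, and put $b(g)=q_g(f_g)$.

As $r,\varepsilon\to0$, the function $f_g$ tends to $\cos(\pi t/2)$ in $C^1$, uniformly in $g$, $k$, $s$ and $m$. Hence $\int f_g'^2\to\pi^2/8$. Fix $r$, depending only on $\delta$, such that $\int f_g'^2\le\beta$ for all small $\varepsilon$. Then
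\[
  b(g)=q_1(f_g)-(1-g)\int f_g'^2\ge b(1)-\beta(1-g).
\]

Let $\gamma$ be any path in $\hsphere$ from $m$ to $se_k$, with coordinates $\gamma_j$, $j\in J$, and remaining component $\gamma_+$. Since $\norm{\gamma}=1$,
\[
  E_G(\gamma)-\int\omega=\sum_{j\in J}q_{g_j}(\gamma_j)+\int\bigl(\norm{\gamma_+'}^2-\omega\norm{\gamma_+}^2\bigr)+\int\inner{\gamma_+',(G-I)\gamma_+'} .
\]
The $k$th summand is at least $q_{g_k}(y)$, and for $j\ne k$ the $j$th is at least $b(g_j)m_j^2$. Expanding in an orthonormal basis shows that the next term is at least $b(1)\norm{m_+}^2$. The last is at least $h(m)$ by Jensen's inequality. We also have
\[
  b(1)(1-m_k^2)=q_1(z),\qquad q_{g_k}(y)+q_1(z)+\int\omega=(L_k-sl)^2 .
\]
Therefore
\[
  d_G^2(m,se_k)\ge(L_k-sl)^2-\beta\sum_{j\in J}\alpha_jm_j^2+h(m).
\]
Averaging over $s$ proves \eqref{eq:pair}, with the extra term $h(m)$, provided that $\varepsilon\le\sigma$.

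Finally, suppose that $|m_k|\ge r$. Since $d_G^2\ge(1-\varepsilon)d_\hsphere^2$, the left side of \eqref{eq:pair} is at least
\[
  (1-\varepsilon)\Bigl(\frac{\pi^2}4+\arcsin^2m_k\Bigr)\ge L_k^2+m_k^2-\varepsilon\Bigl(\frac{\pi^2}4+1\Bigr).
\]
This gives \eqref{eq:pair} as soon as $\varepsilon(\pi^2/4+1)\le\sigma r^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slln}]
The function $F_\phi$ is continuous, so well-posedness makes $\mu_\phi(\nu)$ non-empty and compact. The functions $\phi\{d_G(m,\cdot)\}$, $m\in\hsphere$, are uniformly bounded and equicontinuous. On a separable metric space, weak convergence of probability measures is uniform over any such family \citep{RangaRao1962}. Hence the functionals of $\nu_n$ converge uniformly to that of $\nu$, and any choice $m_n\in\mu_\phi(\nu_n)$ is a minimising sequence for $\nu$. Each of its subsequences has a further subsequence that converges to a point of $\mu_\phi(\nu)$, which proves the stated convergence. Empirical measures on a separable metric space converge weakly almost surely \citep{Varadarajan1958}.
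\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Orthogonal maps that fix $U$ pointwise preserve $G$ and the data. If a sample centre had a non-zero component in $U^\perp$, the set of centres would contain an infinite-dimensional sphere. This contradicts its compactness. For the second claim, write a path as $y+w$, with $y$ in $U$ and $w$ in $U^\perp$. The path $y+\norm{w}e$ lies in $\hsphere$, has the same endpoints when these belong to $U$, and has no larger energy.
\end{proof}

\end{document}
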